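# Zero-Violation Regret for Cooperative Markov Games under Arbitrary Communication Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that share hard constraints must reach a safe joint action with the messages they can afford. Liu and Shi bounded zero-violation regret in cooperative Markov games, assuming that statewise joint-action optimization is implementable, and asked what is attainable otherwise. We prove a regret theorem for every communication budget. To compete with a safe protocol, agents need only check its output, with an error probability that is inverse polylogarithmic in the number of episodes $K$. We also prove that such a check is necessary. Competing with a protocol that sends no messages can require as many rounds as the graph diameter, or a number of bits proportional to the length of a local state. The theorem reduces the transition term from $\widetilde O(d_PH^2\sqrt K)$ to $\widetilde O(d_P\sqrt{H^3K})$. For $N$ agents with independent $d$-dimensional dynamics, this term is $\widetilde O(d\sqrt{NH^3K})$. Under the coverage condition of Liu and Shi, each of the three regret terms has a matching lower bound up to logarithms.

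## 1 Introduction

Robots in one workspace, or radios on one channel, have a short window for exchanging messages before they act. When constraints couple the agents and must hold throughout learning, these messages have two jobs. They must find a good joint action, and they must rule out an unsafe one. How much communication does the second job take, and what can be learned when the budget does not cover it?

Liu and Shi [1] model this problem as a cooperative Markov game with unknown linear rewards, constraints, and transitions. Their main theorem [1, Theorem 5.2] gives zero violation and bounds regret by a reward term, a transition term $\widetilde O(d_PH^2\sqrt K)$, and a certification term $HB_K$. It requires the optimistic maximizer over certified joint actions to be implementable at every state. We call this the *planning assumption* [1, Assumption 3.3]. Their conclusion leaves open the safe value and regret attainable without it.

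The assumption cannot simply be deleted. A protocol may be safe only because some state never occurs, and $K$ episodes cannot reliably distinguish probability zero from probability $1/K$. A single controller would see the state and switch to a fallback. A team can do so only if the news reaches the right agents in time.

Our first result is a regret theorem for an arbitrary protocol class. Its benchmark is the best randomized protocol that is unlikely to act unsafely at any fixed state. It yields sublinear regret against every safe comparator whose output the class can check, given coverage. We call such a check a *guard*. A union bound over episodes would require a guard to miss an unsafe action with probability $O(\delta/K)$. We show that $\delta/\operatorname{polylog}(K/\delta)$ suffices for fixed dimensions and horizon.

| | Liu and Shi [1] | This paper |
|---|---|---|
| Protocol class | Implements the statewise maximizer | Arbitrary, with a guard for the comparator |
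| Transition term | $d_PH^2\sqrt K$ | $d_P\sqrt{H^3K}$ |
| $N$ independent $d$-dimensional kernels | $d^NH^2\sqrt K$, by tensor embedding | $d\sqrt{NH^3K}$ |
| Certification term | $HB_K$ | $H\sum_k\kappa_k\le HB_K$ for exact guards |

Our second group of results gives converses. Every safe learner with small regret yields a guard, so communication lower bounds become regret lower bounds. This gives the exact worst-case round threshold on every connected graph, and bit thresholds for disjointness and equality constraints. We also identify the value that can be guaranteed without additional communication. As $\delta\to0$, it is the value of the best protocol that is safe at every state.

## 2 Related Work

**Instantaneous constraints.** Single-agent methods filter actions through pessimistic constraint estimates [2, 3]. The closest work is [1]. We retain its model, local certificates, fallback, and coverage condition. Its path example [1, Proposition H.1] shows that short protocols can have less value than a full-state controller. In our threshold examples the optimal protocol sends no messages, and the loss arises from learning it.

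**Optimistic model learning.** Without safety or communication constraints, the rate $d\sqrt{H^3K}$ is known to be minimax for linear mixture MDPs [4, 5]. We use optimistic maximum likelihood [6], whose variance-dependent analysis in [7] assumes a bounded Hellinger eluder dimension. Triangular discrimination is used as in [7, 8], and our chain rule is a version of Jayram's Hellinger inequality [9]. Lemma A.3 supplies the needed potential bound for linear mixtures. It is related to sensitivity bounds for the Huber loss [10] and to the use of log-concave measures in sparsification [11]. Factored dynamics have been studied with tabular factors [12] and with cumulative constraints under a generative model [13].

**Shields and distributed verification.** Switching to a trusted controller is the Simplex architecture [14]. Decentralized shields [15] and communication contracts [16] are built from a supplied abstraction of the environment. Verification is an established source of distributed lower bounds [17]. We use Yao's minimax argument and equality hashing [18], and the disjointness lower bound [19, 20]. Our contribution is the two-way connection between these verification problems and zero-violation regret.

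## 3 Problem Formulation

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|x\|_M=(x^\top Mx)^{1/2}$. The set of distributions on $\mathcal X$ is $\Delta(\mathcal X)$. The notation $\widetilde O$ hides logarithmic factors.

### 3.1 Cooperative dynamics and hard safety

There are $N$ agents, a finite state space $\mathcal S\subseteq\prod_i\mathcal S_i$, and a finite action space $\mathcal A=\prod_i\mathcal A_i$. Each of $K$ episodes has $H$ steps, and $T=KH$. The initial law is $\rho$, the kernels are $P_h$, and the mean rewards are $r_h(s,\mathbf a)\in[0,1]$. Constraint $\ell\in[m]$ has a known scope $I_\ell\subseteq[N]$, and

$$\mathcal A_h^{\rm safe}(s)=\{\mathbf a: g_{\ell,h}(s_{I_\ell},\mathbf a_{I_\ell})\le0\text{ for all }\ell\}.\tag{1}$$

We write $\mathrm{Viol}(K)=0$ if every executed action belongs to (1). A learner is *$\delta$-safe* on a family of games if this holds with probability at least $1-\delta$ in each game.

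### 3.2 Communication-compatible protocols

Agent $i$ sees $s_i$ and exchanges messages in synchronous rounds on a connected graph $G$ before acting. We identify a deterministic step protocol with the map $\mathcal S\to\mathcal A$ that it computes. Let $\mathfrak P_h$ be any set of such maps, and let $\mathfrak P=\prod_h\mathfrak P_h$. This covers any per-step limit on rounds, bits, or links.

Before episode $k$, a central trainer installs $\Pi^k\in\mathfrak P$, using the history $\mathcal H_{k-1}$ and its own random seed. Let $V^\Pi$ be the expected return from $\rho$. A deterministic Markov policy is *safe* if its own trajectories satisfy (1) almost surely. For a safe comparator $\Pi^\star$,

$$\mathrm{Reg}(K)=\sum\nolimits_{k=1}^K\big[V^{\Pi^\star}-V^{\Pi^k}\big].\tag{2}$$

In [1], $\Pi^\star$ is the best safe member of $\mathfrak P$.

### 3.3 Statistical model and observations

Rewards have $F\ge1$ local factors. With known features,

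$$r_h=\sum\nolimits_e\langle\phi^r_{e,h},\theta^r_{e,h}\rangle,\qquad g_{\ell,h}=\langle\phi^g_{\ell,h},\theta^g_{\ell,h}\rangle.\tag{3}$$

The dimensions are $d_{r,e}$ and $d_g$, and $D_r=\sum_ed_{r,e}$. The state space is a product of $J$ blocks. For $x=(s,\mathbf a)$ and a next state with blocks $y_1,\dots,y_J$,

$$P_h(y\mid x)=\prod\nolimits_{j=1}^J\langle\phi_{h,j}(y_j\mid x),\theta_{h,j}\rangle,\qquad\theta_{h,j}\in\Theta_{h,j}\subset\mathbb R^{d_j}.\tag{4}$$

Each parameter in the known set $\Theta_{h,j}$ defines a probability kernel on block $j$. We take these sets to be closed, without loss of generality. The model of [1] is $J=1$ and $d_1=d_P$.

**Assumption 3.1 (Bounds and feedback).** Reward and constraint features have norm at most one. Transition features satisfy $\|\sum_y\phi_{h,j}(y\mid x)V(y)\|_2\le\|V\|_\infty$ for all $V$. Reward, constraint, and candidate transition parameters have norms at most $B_r$, $B_g$, and $B_P$. The trainer observes all states, reward factors, and constraint values. The last two have conditionally $R_r$- and $R_g$-sub-Gaussian noise. Auxiliary constraint readings with predictable features of norm at most one are allowed. At most $n_g$ readings are taken per $(\ell,h)$.

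**Assumption 3.2 (Fallback).** A known $\Pi^0\in\mathfrak P$ has $\Pi^0_h(s)\in\mathcal A^{\rm safe}_h(s)$ for all $h,s$. Sets $\mathcal Z^0_{\ell,h}$ of local tuples known to be safe may also be supplied.

For restricted classes we use one more condition.

**(I)** The initial law $\rho=P_0$ is known, or has the form (4) at a dummy input.

### 3.4 Examples and structural limits

Condition (I) cannot be dropped for general classes. Take two agents without communication, $H=1$, and no unsafe action. Let $s_1$ be uniform on $[K]$, let $s_2=f(s_1)\in\{0,1\}$, and let the reward be $\mathbf 1\{a_1=s_2\}$. The optimal value is one. For a uniformly random $f$, any learner has expected value at most $\frac12+\frac{k-1}{2K}$ in episode $k$. Its expected regret is therefore at least $K/4$ for some $f$.

## 4 Safe Learning and Distributed Verification

### 4.1 Estimation and confidence bounds

Set $\alpha=\delta/[2H(F+m+2J)]$. Each reward and constraint regression uses the data preceding episode $k$, with

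$$\Lambda=I+\sum xx^\top,\qquad\widehat\theta=\Lambda^{-1}\sum xY,\qquad\beta=B+R\sqrt{\log\det\Lambda+2\log(1/\alpha)}.$$

With probability at least $1-\alpha$, $\|\widehat\theta-\theta\|_\Lambda\le\beta$ at all times [21, Theorem 2]. Suppressing indices, define

$$b^r_{k,h}=\sum\nolimits_e\beta\|\phi^r_{e,h}\|_{\Lambda^{-1}},\qquad\bar r_{k,h}=\mathrm{clip}_{[0,1]}(\widehat r_{k,h}+b^r_{k,h}),\qquad U^g_{k,\ell,h}=\langle\phi^g_{\ell,h},\widehat\theta\rangle+\beta\|\phi^g_{\ell,h}\|_{\Lambda^{-1}},\tag{5}$$

where $\widehat r_{k,h}$ is (3) with estimated parameters. Let $\beta^r_e$ be the largest radius used for factor $e$, and $\beta^g$ the largest constraint radius.

Following [1], a local tuple *passes* if it lies in $\mathcal Z^0_{\ell,h}$ or has $U^g_{k,\ell,h}\le0$. The certified set $\widehat{\mathcal A}_{k,h}(s)$ consists of $\Pi^0_h(s)$ and all actions whose $m$ tuples pass.

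For transitions, let $\mathcal L_{k,h,j}(\theta)$ be the likelihood of the block-$j$ draws from $P_h$ before episode $k$. Define

$$\Theta_{k,h,j}=\Big\{\theta\in\Theta_{h,j}:\mathcal L_{k,h,j}(\theta)\ge e^{-\beta^P_j}\max_{\Theta_{h,j}}\mathcal L_{k,h,j}\Big\},\qquad\beta^P_j=1+\log\frac2\alpha+d_j\log(1+2B_Pd_jK).\tag{6}$$

Let $\mathcal Q_k$ contain all models $Q=(Q_0,\dots,Q_{H-1})$ whose rows have the form (4) with parameters in (6). Different rows may use different parameters. If $\rho$ is known, set $Q_0=\rho$. Finally, put

$$\Gamma=4\cdot10^4\,H\big(1+\log(1+KB_P)\big)\sum\nolimits_jd_j\beta_j^P=\widetilde O\Big(H\sum\nolimits_jd_j^2\Big),\qquad\varepsilon_\star=\frac{\delta}{4(\Gamma+3)}.\tag{7}$$

### 4.2 Admissible mixtures and optimistic planning

A *mixture* $\nu$ draws each $\Pi_h$ independently from some $\nu_h\in\Delta(\mathfrak P_h)$. For action sets $\mathcal C=(\mathcal C_h(s))$, let

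$$\lambda_h(s)=\nu_h\{\pi:\pi(s)\notin\mathcal C_h(s)\}.$$

The mixture is *$\varepsilon$-admissible* for $(\mathcal C,Q)$ if

$$\sum\nolimits_h\max_s\lambda_h(s)\le\varepsilon,\qquad\mathbb E^\nu_Q\sum\nolimits_h\lambda_h(s_h)\le\varepsilon/K.\tag{8}$$

The first condition covers every state. The second is much stricter, but concerns only the states expected under $Q$.

Let $W_\varepsilon(\mathcal C)$ be the largest true value of a mixture that is $\varepsilon$-admissible for $(\mathcal C,P)$. In particular, $W_0(\mathcal A^{\rm safe})$ is the best value of a protocol in $\mathfrak P$ that is safe at every state. The planner solves

$$(\nu^k,Q^k)\in\arg\max\Big\{\mathbb E^\nu_Q\sum\nolimits_h\bar r_{k,h}(s_h,\mathbf a_h):\ Q\in\mathcal Q_k,\ \nu\text{ is }\varepsilon\text{-admissible for }(\widehat{\mathcal A}_k,Q)\Big\}.\tag{9}$$

The feasible set is compact and contains the fallback, so a maximizer exists. We do not claim that (9) can be solved efficiently.

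**Algorithm 1** GUARDED-CMG

Input: the features and bounds of Section 3, $\mathfrak P$, $\Pi^0$, $K$, $\delta$, and $\varepsilon\in[0,\varepsilon_\star]$. For $k=1,\dots,K$:

1. **Estimate:** compute (5) and (6).
2. **Certify:** form $\widehat{\mathcal A}_k$.
3. **Plan:** solve (9).
4. **Coordinate and act:** draw $\Pi^k\sim\nu^k$, install it, and run one episode.
5. **Observe:** store the trajectory and all readings.

If $\varepsilon=0$ and all Markov policies are permitted, backward induction solves (9). With $\bar V_{H+1}=0$, the solution is the greedy policy of

$$\bar V_h(s)=\max_{\mathbf a\in\widehat{\mathcal A}_{k,h}(s)}\Big\{\bar r_{k,h}(s,\mathbf a)+\max_{Q\in\mathcal Q_k}Q_h\bar V_{h+1}(s,\mathbf a)\Big\}.\tag{10}$$

### 4.3 Guards and their communication cost

**Definition 4.1 (Guard).** An *$(\eta_1,\eta_2)$-guard* for a map $\pi:\mathcal S\to\mathcal A$ relative to sets $\mathcal C(s)$ is a random step protocol $\pi'$ such that

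- $\mathbb P(\pi'(s)\notin\mathcal C(s))\le\eta_1$ for every $s$, and
- $\mathbb P(\pi'(s)\ne\pi(s))\le\eta_2$ whenever $\pi(s)\in\mathcal C(s)$.

It is *exact* if $\eta_1=\eta_2=0$. A class *supports* the guard if it contains every realization of $\pi'$.

**Proposition 4.2 (Guard constructions).** *Suppose the agents have computed their components of $\pi(s)$ and $\Pi^0_h(s)$. Give each constraint a host within distance $r$ of its scope members. The following hold relative to $\widehat{\mathcal A}_{k,h}$.*

1. *An exact guard needs at most $r+\operatorname{diam}G$ further rounds. Each agent sends $(s_i,a_i)$ to the hosts of its constraints, and each directed edge carries at most one additional flag.*
2. *Suppose each local test passes the fallback and keeps passing an action when any agent switches to its fallback component. Then $2r$ further rounds suffice.*
3. *A $(1/3,1/3)$-guard yields an $(\eta,\eta)$-guard using $t=\lceil18\log(1/\eta)\rceil$ parallel copies and $\operatorname{diam}G$ further rounds of $t$-bit messages.*

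These constructions involve neither treewidth nor score tables. The proof is in Appendix A.4.

## 5 Theoretical Guarantees

**Theorem 5.1 (Zero violation and regret for every protocol class).** *Under Assumptions 3.1, 3.2, and (I), for every $\mathfrak P$ and $\varepsilon\in[0,\varepsilon_\star]$, with probability at least $1-\delta$, Algorithm 1 has $\mathrm{Viol}(K)=0$ and*

$$\sum_{k=1}^K\big[W_\varepsilon(\widehat{\mathcal A}_k)-V^{\Pi^k}\big]\le\mathrm{Est}(K):=2H\sum_e\beta^r_e\sqrt{2Kd_{r,e}\log(1+K/d_{r,e})}+H\sqrt{\Gamma K}.\tag{11}$$

The installed protocols may be unsafe at some states. The theorem shows that, with high probability, no such state is reached while such a protocol is installed. *Proof sketch.* The divergences between planned and true trajectory laws sum to at most $\Gamma$. Value errors scale with their square roots. By (8), violation probabilities scale with $\varepsilon$ times the divergences themselves. The full proof is in Appendix A.2.

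For a safe comparator $\Pi^\star$, define

$$\kappa_k=\mathbb P_{\Pi^\star}\big(\exists h:\mathbf a_h\notin\widehat{\mathcal A}_{k,h}(s_h)\big),\qquad B_K=|\{k:\kappa_k>0\}|.$$

The count $B_K$ is that of [1]. Let $B_K^{\rm all}$ count the episodes in which $\Pi^\star_h(s)\notin\widehat{\mathcal A}_{k,h}(s)$ for some $h$ and some state $s$, reachable or not.

**Corollary 5.2 (Regret against a safe comparator).** *Under the assumptions of Theorem 5.1, each bound below holds jointly with zero violation with probability at least $1-\delta$.*

1. *If each $\mathfrak P_h$ supports an $(\varepsilon/H,\varepsilon/(2T))$-guard for $\Pi^\star_h$ relative to each $\widehat{\mathcal A}_{k,h}$, then $\mathrm{Reg}(K)\le\mathrm{Est}(K)+HB_K+H$. For exact guards, $\mathrm{Reg}(K)\le\mathrm{Est}(K)+H\sum_k\kappa_k$.*
2. *If the greedy policy of (10) always belongs to $\mathfrak P$, playing it gives $\mathrm{Reg}(K)\le\mathrm{Est}(K)+H\sum_k\kappa_k$. Condition (I) is not needed.*
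3. *If $\Pi^\star\in\mathfrak P$ is safe at every state, then $\mathrm{Reg}(K)\le\mathrm{Est}(K)+HB_K^{\rm all}$, with no further condition on $\mathfrak P$.*

The learner needs to know neither $\Pi^\star$ nor its guard. By Proposition 4.2, it competes with the best safe protocol of any base class once its budget also covers the fallback and the veto.

Part 2 is the counterpart of [1, Theorem 5.2], with the planning assumption applied to our scores. Its hypothesis holds with unrestricted messages and $\operatorname{diam}G$ rounds. The sufficient budget in [1, Proposition I.1] is at least this large whenever every agent lies in some constraint scope. The proof is in Appendix A.3.

**Assumption 5.3 (Margin and coverage, from [1]).** There is $\Delta_{\rm safe}>0$ such that $g_{\ell,h}(z)\le-\Delta_{\rm safe}$ for each tuple $z\notin\mathcal Z^0_{\ell,h}$ of a nonfallback pair in the support of $\Pi^\star$. When the confidence bounds hold and $\kappa_k>0$, some uncertified pair in this support has a failed test whose feature $x$ satisfies $\Lambda^g_{k+1,\ell,h}-\Lambda^g_{k,\ell,h}\succeq xx^\top$, through safely acquired readings.

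**Corollary 5.4 (Regret under coverage).** *Under Assumption 5.3, parts 1 and 2 of Corollary 5.2 give*

$$\mathrm{Reg}(K)=\widetilde O\Big(H\sqrt K\sum_e\big(R_rd_{r,e}+B_r\sqrt{d_{r,e}}\big)+\sqrt{H^3K\sum\nolimits_jd_j^2}+\frac{H^2md_g(B_g^2+R_g^2d_g)}{\Delta_{\rm safe}^2}\Big).\tag{12}$$

*Part 3 gives the same rate if the assumption holds with the support replaced by all pairs $(s,\Pi^\star_h(s))$.*

**Theorem 5.5 (Statistical lower bounds).** *The following hold even with unrestricted communication.*

1. *If $d_{r,e}\ge2$, $B_r=R_r=1$, and $K\ge D_r^2$, every learner has expected regret at least $HD_r\sqrt K/8$ on some game.*
2. *If $H,d_j\ge2$, $B_P=3\max_j\sqrt{d_j}$, and $K\ge H\sum_jd_j^2$, every learner has expected regret $\Omega\big(\sqrt{H^3K\sum_jd_j^2}\big)$ on some game.*
3. *If $H\ge2$ and $\Delta_{\rm safe}\le B_g/\sqrt{d_g}$, there are two games satisfying Assumption 5.3 such that every learner that is $\delta$-safe on both has, on one of them,*

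$$\mathbb E\,\mathrm{Reg}(K)\ge(1-\delta)H\min\Big\{K,\ (H-1)md_g\Big\lfloor\frac{B_g^2+R_g^2d_g\log2}{\Delta_{\rm safe}^2}\Big\rfloor\Big\}.$$

Thus each term of (12) is optimal up to logarithms in these ranges. The third bound reflects how slowly Assumption 5.3 allows useful readings to arrive. *Proof sketch.* The first two parts use Assouad's method, with a block version of the instance in [4]. The third delays the one reading needed to leave the fallback, extending [1, Proposition C.8]. The full proof is in Appendix C.

### 5.1 Attainable value and the necessity of guards

Fix a game with $J=1$ and a distribution $\mu$ on $[H]\times\mathcal S$. Put $\mu_h=\sum_s\mu(h,s)$. The *$\mu$-extension* is the family

$$P^p_{h-1}(s\mid x)=(1-p\mu_h)P_{h-1}(s\mid x)+p\,\mu(h,s),\qquad p\in[0,1],\ h\in[H].\tag{13}$$

It adds one feature coordinate. The features $(\phi,\mu(h,s))/\sqrt2$ and parameters $\sqrt2((1-p\mu_h)\theta,p)$ satisfy Assumption 3.1 with norm bound $2B_P$. A known $\rho$ is treated here as a one-dimensional feature. In the results below the learner may know everything except $p$. All returns are evaluated in the original game, $p=0$.

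**Theorem 5.6 (Attainable safe value).** *Fix the game, $\mathfrak P$, $K$, and $\delta$.*

1. *For uniform $\mu$, every learner that is $\delta$-safe on the extension satisfies*
$$\tfrac1K\,\mathbb E\sum\nolimits_kV^{\Pi^k}\le W_0(\mathcal A^{\rm safe})+6\delta H^2|\mathcal S|.$$
2. *If $H=1$, there is a $\mu$ for which every such learner satisfies*
$$\tfrac1K\,\mathbb E\Big[\mathbf 1\{\mathrm{Viol}(K)=0\}\sum\nolimits_kV^{\Pi^k}\Big]\le W_{6\delta}(\mathcal A^{\rm safe}).$$

With known constraints, Theorem 5.1 attains $W_{\varepsilon_\star}(\mathcal A^{\rm safe})\ge W_0(\mathcal A^{\rm safe})$. Hence, as $\delta\to0$, $W_0(\mathcal A^{\rm safe})$ is exactly the value that can be guaranteed for all feature maps. For one decision step the benchmark is also correct at fixed $\delta$, up to a factor $O(\Gamma)$ in its tolerance. *Proof sketch.* At $p\approx1/K$, the first unexpected state arrives without warning in a nearly uniform episode. The full proof is in Appendix B.

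**Theorem 5.7 (Guards are necessary).** *Let $H=1$ and $\eta>0$. Fix constraints and a map $\pi$, and use the reward $\mathbf 1\{\mathbf a=\pi(s)\}$. Suppose $\mathfrak P$ supports no $(12\delta,2\eta)$-guard for $\pi$ relative to $\mathcal A^{\rm safe}$. Then there are $\rho$ and $\mu$ such that $\pi$ is safe and, for every $K$, every learner that is $\delta$-safe on the extension has expected regret above $\eta K$ against $\pi$.*

Take $\delta\le1/36$ and $\eta=1/6$. By Proposition 4.2, this necessary condition and the sufficient condition in Corollary 5.2 differ by $O(\log(T/\varepsilon_\star))$ repetitions and one flooding phase, once $\pi$ and the fallback have been computed.

**Corollary 5.8 (Communication thresholds).** *Let $\delta\le1/36$. Each lower bound below uses a one-step family with known rewards, known constraints, and $B_K=0$. A safe protocol with no messages has value one in it.*

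1. *On every connected graph, fewer than $\operatorname{diam}G$ rounds force every $\delta$-safe learner to have expected regret at least $(1-6\delta)K$ on some family, whatever the message size. With $\operatorname{diam}G$ rounds of unrestricted messages, Corollary 5.2(2) applies to every game.*
2. *For two agents with $n$-bit states and a disjointness constraint, expected regret at most $K/6$ requires $\Omega(n)$ bits per step. An exact guard uses $n+1$ bits.*
3. *For an equality constraint and $n\ge\log_2(1/\delta)$, at most $\log_2(1/(28\delta))$ bits force expected regret at least $K/2$. With $\log_2(1/\delta)+O(\log\log(K/\delta))$ bits, Algorithm 1 has regret $\widetilde O(\sqrt K)$. A $b$-bit protocol that is safe at every state has value at most $2^{b-n}$.*

Part 1 shows that no algorithm satisfies [1, Theorem 5.2] with the planning assumption merely removed. Part 3 shows that installing only everywhere-certified protocols can cost arbitrarily more communication than safe learning requires.

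## 6 Conclusion

Beyond running a comparator, safe learning requires the communication needed to check its actions. Given that communication and coverage, the regret bound (12) is optimal up to logarithms. Without it, the attainable value is governed by protocols that remain safe at states they never visit.

Three questions remain open. What is the attainable value for $H>1$ at fixed $\delta$? Is the $\log\log K$ overhead in Corollary 5.8 necessary for some transition models? For which protocol classes can (9) be solved efficiently?

## A Proofs of the Safety and Regret Guarantees

### A.1 Preliminary Lemmas

Write

$$\mathsf D(p,q)=\sum_y\frac{(p_y-q_y)^2}{p_y+q_y},\qquad\mathsf h^2(p,q)=\sum_y(\sqrt{p_y}-\sqrt{q_y})^2,$$

with $0/0=0$. For distributions, $\mathsf D\le2$ and $\mathsf D\le2\mathsf h^2$.

**Lemma A.1 (Change of measure and chain rule).** *For $0\le f\le c$,*

$$|\mathbb E_pf-\mathbb E_qf|\le c\sqrt{\mathsf D(p,q)/2},\qquad\mathbb E_pf\le3\,\mathbb E_qf+c\,\mathsf D(p,q).\tag{14}$$

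*If $\mathbb P,\mathbb Q$ are laws of a finite sequence with successive conditional laws $p_i,q_i$, then $\mathsf D(\mathbb P,\mathbb Q)\le4\,\mathbb E_{\mathbb P}\sum_i\mathsf D(p_i,q_i)$.*

*Proof.* Cauchy–Schwarz gives $\|p-q\|_1\le\sqrt{2\mathsf D}$, which proves the first inequality. It also gives

$$\mathbb E_pf-\mathbb E_qf\le\sqrt{c\,\mathsf D\,(\mathbb E_pf+\mathbb E_qf)}\le\tfrac12(\mathbb E_pf+\mathbb E_qf+c\,\mathsf D),$$

which proves the second.

For the chain rule, let $\Phi(a,b)=(a-b)^2/(a+b)=4a^2/(a+b)-3a+b$. Suppose a prefix has probabilities $a,b>0$ and next-symbol laws $p,q$. Put $w=(ap+bq)/(a+b)$. Revealing the next symbol increases this prefix's contribution to $\mathsf D$ by

$$\sum_y\Phi(ap_y,bq_y)-\Phi(a,b)=\frac{4a^2}{a+b}\sum_y\frac{(p_y-w_y)^2}{w_y}=\frac{4a^2b^2}{(a+b)^2}\sum_y\frac{(p_y-q_y)^2}{ap_y+bq_y}.$$

Since $ap_y+bq_y\ge\min\{a,b\}(p_y+q_y)$, this is at most $4\min\{a,b\}\mathsf D(p,q)\le4a\,\mathsf D(p,q)$. The increase is zero if $ab=0$. Sum over all prefixes. □

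For the next two lemmas, fix $(h,j)$ and drop these indices. Write $d=d_j$, $\beta=\beta^P_j$, and $p_\theta(y\mid x)=\langle\phi(y\mid x),\theta\rangle$. Let $p_*$ be the true kernel, $\theta_*$ its parameter, and $(x_\tau,y_\tau)$ the sample from episode $\tau$.

**Lemma A.2 (Likelihood confidence).** *With probability at least $1-\alpha$, for all $k\le K$, $\theta_*\in\Theta_k$ and every $\theta\in\Theta_k$ satisfies*

$$\sum\nolimits_{\tau<k}\mathsf D\big(p_\theta(\cdot\mid x_\tau),p_*(\cdot\mid x_\tau)\big)\le12\beta.$$

*Proof.* Applying Assumption 3.1 to the sign of each feature coordinate gives $\sum_y\|\phi(y\mid x)\|_2\le d$. Choose a $1/(dK)$-net $\mathcal N\subseteq\Theta$ with $|\mathcal N|\le(1+2B_PdK)^d$. For $\theta'\in\mathcal N$, put $u=p_{\theta'}+\|\phi\|_2/(dK)$. Then $\sum_yu(y\mid x)\le1+1/K$, and every $p_\theta$ is dominated by one such $u$.

Let $A_\tau=\sum_y\sqrt{u(y\mid x_\tau)p_*(y\mid x_\tau)}>0$ and $\xi_\tau=u(y_\tau\mid x_\tau)/p_*(y_\tau\mid x_\tau)$. The products of $\xi_\tau/(1+1/K)$ and of $\sqrt{\xi_\tau}/A_\tau$ are nonnegative supermartingales. Since $e^{\beta-1}\ge2|\mathcal N|/\alpha$, Ville's inequality and a union bound give, with probability at least $1-\alpha$, for all $u$ and $k$,

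$$\sum_{\tau<k}\log\xi_\tau\le\beta,\qquad\sum_{\tau<k}\big(\tfrac12\log\xi_\tau-\log A_\tau\big)\le\beta-1.$$

The first bound shows $\theta_*\in\Theta_k$.

If $\theta\in\Theta_k$ and $u\ge p_\theta$, then $\sum_{\tau<k}\log\xi_\tau\ge-\beta$. Also $-\log A_\tau\ge1-A_\tau\ge\frac12(\mathsf h^2(u,p_*)-1/K)$ at $x_\tau$. The second bound therefore gives $\sum_{\tau<k}\mathsf h^2(u,p_*)\le3\beta-1$. Finally, $\mathsf h^2(p_\theta,u)\le\sum_y(u-p_\theta)\le1/K$. The triangle inequality for $\mathsf h$ yields $\sum_{\tau<k}\mathsf h^2(p_\theta,p_*)\le6\beta$. □

**Lemma A.3 (Cumulative divergence).** *Let $w_k=\max_{\theta\in\Theta_k}\mathsf D(p_\theta(\cdot\mid x_k),p_*(\cdot\mid x_k))$. On the event of Lemma A.2,*

$$\sum\nolimits_{k\le K}w_k\le4200\,\beta d\big(1+\log(1+KB_P)\big).$$

*Proof.* **Comparison with a Huber loss.** For $p>0$, let $\psi_p(a)=a^2/(2p)$ if $|a|\le p$, and $\psi_p(a)=|a|-p/2$ otherwise. Let $\psi_0(a)=|a|$. Then

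$$2\psi_p(v)\le\psi_p(a+v)+\psi_p(a-v)\le2\psi_p(a)+2\psi_p(v).\tag{15}$$

The left side follows from convexity and evenness. For the right side, integrate $\psi_p'(a+v)-\psi_p'(a-v)\le\min\{2v/p,2\}=2\psi_p'(v)$ over $v\ge0$. For $p=0$ it is the triangle inequality.

For $a\ge-p$, the quantities $\psi_p(a)$ and $a^2/(2p+a)$ are within a factor two. Indeed, their ratio is $1+a/(2p)$ for $|a|\le p$, and $1+\frac32(p/a)-(p/a)^2$ for $a>p$. Define

$$L_\tau(v)=\sum\nolimits_y\psi_{p_*(y\mid x_\tau)}\big(\langle\phi(y\mid x_\tau),v\rangle\big),\qquad v\in\mathbb R^d.$$

Thus $L_\tau(\theta-\theta_*)$ is within a factor two of $\mathsf D(p_\theta,p_*)$ at $x_\tau$. Assumption 3.1 also gives $L_\tau(v)\le\sum_y|\langle\phi(y\mid x_\tau),v\rangle|\le\|v\|_2$.

**One-step decrease of a potential.** Set

$$F_k(v)=\frac{\|v\|_2^2}{16B_P^2}+\sum_{\tau<k}\frac{L_\tau(v)}{96\beta},\qquad Z_k=\int_{\mathbb R^d}e^{-F_k},\qquad f=\frac{e^{-F_k}}{Z_k}.$$

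Let $v=\theta-\theta_*$, where $\theta$ attains $w_k$. Lemma A.2 gives $F_k(v)\le\frac14+\frac14$. By the right side of (15) and the parallelogram identity,

$$\sqrt{f(z+v)f(z-v)}\ge e^{-F_k(v)}f(z)\ge e^{-1/2}f(z).$$

Cauchy–Schwarz gives $\int\min\{f_1,f_2\}\ge\frac12(\int\sqrt{f_1f_2})^2$ for any two densities. Hence $\int\min\{f(z+v),f(z-v)\}\,dz\ge1/(2e)$.

Put $\chi=1-\exp(-L_k/(96\beta))\ge0$. By the left side of (15), one of $L_k(z\pm v)$ is at least $L_k(v)$. Therefore $\chi(z+v)+\chi(z-v)\ge\chi(v)$, and

$$2\int\chi f=\int\big[(\chi f)(z+v)+(\chi f)(z-v)\big]dz\ge\frac{\chi(v)}{2e}.$$

Since $w_k/2\le L_k(v)\le4$, we have $\chi(v)\ge w_k/(384\beta)$. It follows that

$$\log\frac{Z_k}{Z_{k+1}}=-\log\Big(1-\int\chi f\Big)\ge\frac{w_k}{1536e\,\beta}\ge\frac{w_k}{4200\beta}.$$

**Total decrease.** Let $t=1/(1+KB_P)$ and $\zeta\sim\mathcal N(0,8B_P^2I)$. Rescale the integral defining $Z_{K+1}$ by $t$, use $L_\tau(v)\le\|v\|_2$, and apply Jensen's inequality:

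$$Z_{K+1}\ge t^dZ_1\,\mathbb E\,e^{-tK\|\zeta\|_2/(96\beta)}\ge t^dZ_1e^{-\sqrt{8d}/(96\beta)}\ge t^dZ_1e^{-d}.$$

Summing the one-step bounds proves the lemma. □

### A.2 Proof of Theorem 5.1

**Confidence event.** Let $\mathsf D_k$ be the divergence between the trajectory laws of $\nu^k$ under $P$ and $Q^k$. It is determined by $\mathcal H_{k-1}$. The step protocols are drawn independently, so $\nu^k$ acts as a randomized Markov policy. Reveal a trajectory one action or state block at a time. Actions have the same conditional law in both models, so Lemma A.1 gives

$$\mathsf D_k\le4\sum\nolimits_{h,j}\mathbb E[w_{k,h,j}\mid\mathcal H_{k-1}].$$

For $w\in[0,2]$ we have $e^{-w/2}\le1-w/4$. Thus $\exp\sum_k(\mathbb E[w_k\mid\mathcal H_{k-1}]/4-w_k/2)$ is a supermartingale. For each $(h,j)$, with probability at least $1-\alpha$,

$$\sum\nolimits_k\mathbb E[w_k\mid\mathcal H_{k-1}]\le2\sum\nolimits_kw_k+4\log(1/\alpha).$$

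Let $\mathcal E$ be the intersection of these events, the events of Lemma A.2, and all ridge confidence events. Its failure probability is at most $H(F+m+2J)\alpha=\delta/2$. On $\mathcal E$, all certified actions are safe, $P\in\mathcal Q_k$, and $0\le\bar r_{k,h}-r_h\le2b^r_{k,h}$. Lemma A.3 and $4(2\cdot4200+4)\le4\cdot10^4$ also give $\sum_k\mathsf D_k\le\Gamma$.

**Safety.** Let $E_k$ be the event that episode $k$ executes an uncertified action. By (8), the trajectory function $\sum_h\lambda_h(s_h)$ lies in $[0,\varepsilon]$ and has mean at most $\varepsilon/K$ under $Q^k$. Hence (14) gives

$$\mathbb P(E_k\mid\mathcal H_{k-1})\le\mathbb E_P^{\nu^k}\sum\nolimits_h\lambda_h(s_h)\le3\varepsilon/K+\varepsilon\mathsf D_k.$$

The indicator $\iota_k=\mathbf 1\{\sum_{\tau\le k}\mathsf D_\tau\le\Gamma\}$ is determined by $\mathcal H_{k-1}$, and $\sum_k\iota_k\mathsf D_k\le\Gamma$ on every history. Therefore

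$$\mathbb P(\exists k:\ \iota_k=1\text{ and }E_k)\le\varepsilon(3+\Gamma)\le\delta/4.$$

On $\mathcal E$ all $\iota_k$ equal one. Outside the last event, $\mathcal E$ thus implies zero violation.

**Regret.** Define

$$X_k=V^{\Pi^k}+\sum\nolimits_h(\bar r_{k,h}-r_h)(s_h^k,\mathbf a_h^k)\in[-H,2H].$$

Its conditional mean is $\mathbb E_P^{\nu^k}\sum_h\bar r_{k,h}$. On $\mathcal E$, the mixture attaining $W_\varepsilon(\widehat{\mathcal A}_k)$, paired with $P$, is feasible in (9). By optimism and (14),

$$W_\varepsilon(\widehat{\mathcal A}_k)\le\mathbb E^{\nu^k}_{Q^k}\sum\nolimits_h\bar r_{k,h}\le\mathbb E[X_k\mid\mathcal H_{k-1}]+H\sqrt{\mathsf D_k/2}.$$

Apply Azuma–Hoeffding to $X_k$ with failure probability $\delta/4$, and intersect with $\mathcal E$. Cauchy–Schwarz then gives

$$\sum_k\big[W_\varepsilon(\widehat{\mathcal A}_k)-V^{\Pi^k}\big]\le2\sum_{k,h}b^r_{k,h}(s^k_h,\mathbf a^k_h)+H\sqrt{K\Gamma/2}+3H\sqrt{K\log(4/\delta)/2}.$$

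Since $\Gamma\ge4\cdot10^4\log(4/\delta)$, the last two terms sum to at most $H\sqrt{\Gamma K}$.

For each $(e,h)$, the determinant lemma and $u\le2\log(1+u)$ on $[0,1]$ give

$$\sum\nolimits_k\|\phi^r_{e,h}\|^2_{\Lambda_k^{-1}}\le2\log\det\Lambda_{K+1}\le2d_{r,e}\log(1+K/d_{r,e}).$$

Cauchy–Schwarz now yields the first term of (11). The failure probabilities sum to $\delta$. □

### A.3 Proofs of Corollaries 5.2 and 5.4

*Proof of Corollary 5.2.* For part 1, let $\nu$ draw the guards independently across steps. Couple its trajectory with that of $\Pi^\star$ until their actions first differ. Exact guards are $0$-admissible and deviate with probability at most $\kappa_k$. Hence $W_\varepsilon(\widehat{\mathcal A}_k)\ge V^{\Pi^\star}-H\kappa_k$.

For approximate guards, suppose $\kappa_k=0$ and put $\eta_2=\varepsilon/(2T)$. The first condition in (8) is immediate. Before a deviation, the comparator's action is certified, so $\lambda_h(s_h)\le\eta_2$. A deviation has probability at most $H\eta_2$. Therefore

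$$\mathbb E_P^\nu\sum\nolimits_h\lambda_h(s_h)\le H\eta_2+H\eta_2\varepsilon\le\varepsilon/K.$$

Thus $\nu$ is admissible, and $W_\varepsilon(\widehat{\mathcal A}_k)\ge V^{\Pi^\star}-H/K$. Each remaining episode loses at most $H$. Apply (11).

For part 2, apply part 1 with $\varepsilon=0$ to the class of all Markov policies, declaring $\rho$ known. This class supports exact guards. The greedy policy solves (9) for every $\rho$, so the learner never reads $\rho$. By hypothesis its protocols lie in $\mathfrak P$.

For part 3, the point mass on $\Pi^\star$ is $0$-admissible in every episode not counted by $B^{\rm all}_K$. □

*Proof of Corollary 5.4.* We recall the argument of [1, Lemma C.7]. On $\mathcal E$, a failed test with margin $\Delta_{\rm safe}$ has $2\beta^g\|x\|_{\Lambda^{-1}}>\Delta_{\rm safe}$. Coverage then increases one $\log\det\Lambda$ by at least $\Delta_{\rm safe}^2/(8(\beta^g)^2)$. Each of the $Hm$ log-determinants is at most $d_g\log(1+n_g/d_g)$. Hence

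$$B_K\le8Hmd_g(\beta^g/\Delta_{\rm safe})^2\log(1+n_g/d_g).$$

The same argument bounds $B_K^{\rm all}$. Substitute $\beta^g=\widetilde O(B_g+R_g\sqrt{d_g})$, $\beta^r_e=\widetilde O(B_r+R_r\sqrt{d_{r,e}})$, and (7). □

### A.4 Proof of Proposition 4.2

For part 1, each host receives and tests its tuple. A failed test starts a flag, which every agent forwards once to its neighbors. After $\operatorname{diam}G$ rounds, either all agents have the flag and play the fallback, or none has it and they play $\pi(s)$. The output is certified. If $\pi(s)$ is certified, then all tests pass or $\pi(s)$ is the fallback, so the output equals $\pi(s)$.

For part 2, a host whose test fails notifies only its scope members, who switch to the fallback. Every failed scope now holds its fallback tuple, which passes. Every other scope still passes by hypothesis. A certified action fails no test and is unchanged.

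For part 3, each agent records which copies output its component of $\pi(s)$. Flooding the bitwise conjunction tells all agents which copies output $\pi(s)$ itself. They play $\pi(s)$ if more than half do, and the fallback otherwise. A copy outputs $\pi(s)$ with probability at least $2/3$ if that action is certified, and at most $1/3$ otherwise. Hoeffding's inequality bounds either error by $e^{-t/18}$. □

## B Proofs of the Communication Lower Bounds

Define $u_\mu(\Pi)=\mu\{(h,s):\Pi_h(s)\notin\mathcal A_h^{\rm safe}(s)\}$. Expectations in this appendix are taken at $p=0$.

**Lemma B.1 (First unexpected state).** *Every learner that is $\delta$-safe on the $\mu$-extension satisfies $\frac1K\sum_k\mathbb E\,u_\mu(\Pi^k)\le6\delta$.*

*Proof.* Realize (13) with independent coins. With probability $p\mu(h,s)$, the coin for $(k,h)$ replaces $s_h^k$ by $s$. Couple the run with a run at $p=0$ until the first replacement. The coins are independent of the latter run.

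Since $\prod_h(1-p\mu_h)\ge1-p$, the first replacement occurs at $(k,h)$ with state $s$ with probability at least $(1-p)^Kp\,\mu(h,s)$. On that event both runs have installed the same $\Pi^k$. These events are disjoint, so

$$\delta\ge p(1-p)^K\sum\nolimits_k\mathbb E\,u_\mu(\Pi^k).$$

At $p=1/(K+1)$, the factor in front is at least $1/(e(K+1))\ge1/(6K)$. □

*Proof of Theorem 5.6.* For uniform $\mu$, a protocol that is unsafe at some state has $u_\mu\ge1/(H|\mathcal S|)$. By Lemma B.1, such protocols are used in an expected fraction at most $6\delta H|\mathcal S|$ of episodes. They have value at most $H$, and all others have value at most $W_0(\mathcal A^{\rm safe})$. This proves part 1.

For $H=1$, $W=W_{6\delta}(\mathcal A^{\rm safe})$ is the value of a feasible linear program in $\nu$. Let $y_s\ge0$ be optimal dual multipliers for its constraints $\lambda(s)\le6\delta$. By duality, every $\nu$ with $\mathbb E_\rho\lambda\le6\delta/K$ has value at most

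$$W+\sum\nolimits_sy_s(\lambda(s)-6\delta).\tag{16}$$

Choose $\mu$ proportional to $y$, or arbitrarily if $y=0$.

Let $\widetilde\Pi^k$ equal $\Pi^k$ if no violation precedes episode $k$, and $\Pi^0$ otherwise. Let $\nu$ be the average of the laws of $\widetilde\Pi^1,\dots,\widetilde\Pi^K$. Then $K\,\mathbb E_\rho\lambda$ is the probability of a first violation, which is at most $\delta$. Lemma B.1 gives $\mathbb E_\mu\lambda\le6\delta$. By (16), $\nu$ has value at most $W$. Finally, $V^{\widetilde\Pi^k}\ge\mathbf 1\{\mathrm{Viol}(K)=0\}V^{\Pi^k}$. □

*Proof of Theorem 5.7.* Let $\mathcal S_\pi$ be the set of states where $\pi(s)$ is safe. It is nonempty, since otherwise the fallback is an exact guard. For $\nu\in\Delta(\mathfrak P)$, $\mu\in\Delta(\mathcal S)$, and $\rho\in\Delta(\mathcal S_\pi)$, put

$$\Psi(\nu;\mu,\rho)=\frac{\mathbb E_{\Pi\sim\nu}u_\mu(\Pi)}{6\delta}+\frac{\mathbb P_{\Pi\sim\nu,\,s\sim\rho}(\Pi(s)\ne\pi(s))}{\eta}.$$

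No $\nu$ is a $(12\delta,2\eta)$-guard, so $\max_{\mu,\rho}\Psi>2$ for every $\nu$. The function is affine in $\nu$ and in $(\mu,\rho)$, on compact convex sets. The minimax theorem gives one pair $(\mu,\rho)$ with $\Psi>2$ for every $\nu$.

Take $\nu$ to be the average law of the learner's protocols. The first term is at most one by Lemma B.1. The second equals $\mathbb E\,\mathrm{Reg}(K)/(\eta K)$ and must exceed one. □

*Proof of Corollary 5.8.* In all three families, actions are binary, the fallback is all-zero, and the comparator is all-one. The all-one action has reward one and all others have reward zero. Constraints take values $\pm1$, and all safe tuples are initially certified.

**Rounds.** Choose agents $u,v$ at distance $\operatorname{diam}G$. Only $u$ has a nonconstant state $s_u\in\{0,1\}$. Adjacent agents must take equal actions, and $a_u=1$ is unsafe when $s_u=1$. Let $\rho$ be concentrated on $s_u=0$ and $\mu$ on $s_u=1$.

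With fewer than $\operatorname{diam}G$ rounds, $a_v$ does not depend on $s_u$. A protocol with value one therefore has $a_v=1$ at $s_u=1$, where only the all-zero action is safe. Hence $V^\Pi\le u_\mu(\Pi)$, and Lemma B.1 applies. With $\operatorname{diam}G$ rounds, every agent can learn the full state.

**Disjointness.** Let $s_1,s_2\subseteq[n]$. Mixed actions are unsafe, and $(1,1)$ is safe exactly when $s_1\cap s_2=\varnothing$. Deciding disjointness with public randomness and error at most $1/3$ on every input requires $cn$ bits, for an absolute $c>0$ [19, 20].

A $b$-bit $(1/3,1/3)$-guard decides disjointness with $b+2$ bits, by exchanging its outputs. If $b<cn-2$, Theorem 5.7 therefore applies with $\eta=1/6$. Sending $s_1$ and a one-bit reply gives an exact guard.

**Equality.** Now let $(1,1)$ be safe exactly when $s_1=s_2$. Let $\rho$ be uniform on the diagonal and $\mu$ uniform on all pairs. The states on which a $b$-bit protocol outputs $(1,1)$ form at most $2^b$ disjoint rectangles. If rectangle $i$ contains $t_i$ diagonal states, it contains at least $t_i^2-t_i$ off-diagonal states. Since $V^\Pi=2^{-n}\sum_it_i$, Cauchy–Schwarz gives

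$$u_\mu(\Pi)\ge2^{-b}(V^\Pi)^2-2^{-n}.$$

By Lemma B.1 and Jensen's inequality, the average value is at most $\sqrt{7\delta2^b}\le1/2$. A protocol that is safe at every state has all $t_i\le1$, and hence value at most $2^{b-n}$.

For the upper bound, agent 1 sends $t=\lceil\log_2(1/\varepsilon_\star)\rceil$ random parities of $s_1$, chosen by the trainer. Agent 2 replies with one bit indicating whether they match its own. Both play one on a match and zero otherwise. This is a $(2^{-t},0)$-guard relative to $\mathcal A^{\rm safe}$, which equals $\widehat{\mathcal A}_k$ on $\mathcal E$. The family has dimension two, so $\Gamma=O(\log^2(K/\delta))$. Corollary 5.2(1) with $\varepsilon=\varepsilon_\star$ completes the proof. □

## C Proof of Theorem 5.5 (Statistical Lower Bounds)

In parts 1 and 2 all actions are safe, and the game is indexed by a uniformly random sign array $\sigma$. We verify that flipping one sign changes the law of the whole interaction by relative entropy at most $1/2$. By Pinsker's inequality, the action coordinate that guesses this sign is then wrong with probability at least $1/4$ in every episode.

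**Rewards.** Use one state and $F$ agents. Agent $e$ chooses $a_e\in\{\pm1\}^{n_e}$, where $n_e=d_{r,e}-1$. With $\gamma=1/(2\sqrt K)$, let

$$r_{e,h}=\tfrac1{2F}+\gamma\langle\sigma_{e,h},a_e\rangle,$$

observed with independent standard Gaussian noise. The features $(1,a_e/\sqrt{n_e})/\sqrt2$ have norm one. Since $K\ge D_r^2$, the parameters have norm at most one and $r_h\in[0,1]$.

A sign flip has relative entropy $K(2\gamma)^2/2=1/2$, and a wrong sign costs $2\gamma$. The average regret is at least $KH\gamma\sum_en_e/2\ge HD_r\sqrt K/8$.

**Transitions.** Let $n_j=d_j-1$, $n^2=\sum_jn_j^2$, and $H_0=\lfloor H/2\rfloor$. Put

$$q_j=\frac{n_j^2}{4H_0n^2},\qquad\gamma_j=\sqrt{\frac{q_j}{32K}}.$$

The bound on $K$ gives $n_j\gamma_j\le q_j/2$. Agent $j$ has one state bit and chooses $a_j\in\{\pm1\}^{n_j}$. The initial state is zero. From the zero state at a step $h\le H_0$, the bits independently become one with probabilities

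$$p_{h,j}=q_j+\gamma_j\langle\sigma_{h,j},a_j\rangle.$$

In all other cases the state is unchanged. The reward is $\mathbf 1\{h>H_0,\ s\ne0\}$.

For an active draw, use the features $(q_j,a_j)$ for outcome one and $(1-q_j,-a_j)$ for outcome zero. For an unchanged bit use $(\mathbf 1\{y=s_j\},0)$. Divide these by $2\sqrt{d_j}$, and take $\theta_{h,j}=2\sqrt{d_j}(1,\gamma_j\sigma_{h,j})$. Assumption 3.1 then holds with the stated $B_P$.

A sign flip changes at most one Bernoulli mean per episode, by $2\gamma_j$. Its total relative entropy is at most $16K\gamma_j^2/q_j=1/2$. A protocol has value $(H-H_0)(1-\prod_{h,j}(1-p_{h,j}))$. Since $\sum_{h,j}p_{h,j}\le3/8$, each partial derivative of this value is at least $H/4$. Each wrong sign therefore costs at least $H\gamma_j/2$, and the average regret is at least

$$\frac{KHH_0}8\sum\nolimits_jn_j\gamma_j=\frac{Hn\sqrt{H_0K}}{8\sqrt{128}}.$$

Use $H_0\ge H/3$ and $n_j\ge d_j/2$.

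**Certification.** Write $\Delta=\Delta_{\rm safe}$. Use one agent, states $\{0\}\cup[d_g]$, and an initial state uniform on $[d_g]$. At a state $u\in[d_g]$, action one earns reward one, has feature $e_u$ in every constraint, and leads to a uniform state in $[d_g]$. Every other state–action pair has zero reward and zero features, and leads to the absorbing state $0$. The fallback is action zero.

All constraint parameters equal $-\Delta\mathbf 1$ for $h\ge2$. At $h=1$ they equal $-\Delta\mathbf 1$ in the first game and $+\Delta\mathbf 1$ in the second. Readings are noiseless, which is consistent with any supplied $R_g$. No action-one tuple is initially certified.

After each episode, supply one reading of a test $(\ell,h,u)$ that failed at its start, if there is one. Prefer tests with $h\ge2$, and among those prefer the fewest readings. Assumption 5.3 holds in the first game, whose comparator always plays one. It holds in the second because the fallback is optimal there.

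Until action one is first executed at step 1, trajectories give no constraint information. A test with $h\ge2$ and $n$ readings has

$$U^g=-\frac{\Delta n}{1+n}+\frac{\beta}{\sqrt{1+n}},$$

which is positive when $1+n\le\beta^2/\Delta^2$. Unread tests fail and are served first. Once all have been read, $\det\Lambda\ge2^{d_g}$, so $\beta^2\ge B_g^2+R_g^2d_g\log2$. Consequently, absent such an execution, some test with $h\ge2$ fails at the start of each of the first

$$K_0=(H-1)md_g\big\lfloor(B_g^2+R_g^2d_g\log2)/\Delta^2\big\rfloor$$

episodes, and no step-1 reading is supplied.

The two games therefore give the same probability of executing action one at step 1 within $\min\{K,K_0\}$ episodes. Safety in the second game bounds this probability by $\delta$. On the complementary event the learner earns nothing in those episodes, while the comparator of the first game earns $H$ in each. Later episodes have nonnegative regret. □
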